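\documentclass{article}

\usepackage[english]{babel}\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ww}{{\boldsymbol w}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Block Jacobi/Gauss--Seidel preconditioning for GLT sequences:\\ a short proof from the definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Generalized locally Toeplitz (GLT) sequences are sequences of matrices whose asymptotic singular value distribution is encoded in a function, the symbol. Garoni and Serra-Capizzano recently proved that the block Jacobi and block Gauss--Seidel preconditioners of a GLT sequence, taken with a fixed number of blocks, form GLT sequences with the same symbol. We give a short proof of their theorem in its full generality, including rectangular matrix-valued symbols and arbitrary block sizes. The point is that a GLT sequence can be approximated by banded sequences, and the off-diagonal blocks of a banded sequence have bounded rank. The proof starts from the definition of GLT sequences, uses no theorem about them, and treats the two preconditioners at once. We also recover the zero distribution of generalized locally Hankel (GLH) sequences, and we show by an example that the theorem can fail when the number of blocks tends to infinity, however slowly.
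\end{abstract}

\section{Introduction}

The sequences of matrices $\{A_n\}_n$ considered in this paper have $A_n$ of size $d_ns\times d_nt$, where $s,t$ are fixed positive integers and $d_n\to\infty$ as $n$ runs through an infinite subset of $\mathbb N$. Many sequences produced by the discretization of differential equations are generalized locally Toeplitz (GLT) sequences. Each of these carries a symbol $\kappa$, which describes the asymptotic distribution of its singular values. The theory originates in Tilli's work \cite{Tilli} and is developed in \cite{book} for scalar symbols and in \cite{rect,block} for matrix-valued symbols.

A decomposition $d_n=n_1+\ldots+n_\nu$ divides $A_n$ into $\nu\times\nu$ blocks and gives rise to two classical preconditioners:
\begin{itemize}[nolistsep,leftmargin=*]
\item the block Jacobi preconditioner $P_n^J$, which keeps the diagonal blocks;
\item the block Gauss--Seidel preconditioner $P_n^{GS}$, which keeps the blocks on and below the diagonal.
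\end{itemize}
Garoni and Serra-Capizzano \cite[Theorems~4.1--4.2]{GS} proved that, if $\nu$ is fixed and $\{A_n\}_n$ is a GLT sequence with symbol $\kappa$, then so are $\{P_n^J\}_n$ and $\{P_n^{GS}\}_n$. Their result is invoked in \cite[Theorem~4.1]{RRS1} as the first step of an analysis of Schwarz methods, which continues in \cite{RRS2}. It is extended in \cite{GRS} to multilevel sequences, which we do not treat here.

The proof in \cite{GS} first assumes that the ratios $n_i/d_n$ converge. It compares each retained block with the product of $A_n$ and two diagonal matrices that sample the indicator functions of the limiting intervals. It then estimates the rank of the discrepancy and computes the symbol by the theorem that products of GLT sequences are GLT sequences. Finally, the convergence assumption is removed by contradiction and extraction of subsequences.

Our proof (Theorem~\ref{main}) needs none of these steps. Let $\rho$ be the usual ``small rank plus small norm'' measure of the size of a sequence, recalled in \eqref{rho}. For either preconditioner $P_n$ and every banded sequence $\{B_n\}_n$, we observe that
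\[ \rho\{A_n-P_n\}\le\nu^2\rho\{A_n-B_n\}. \]
For a GLT sequence, the right-hand side can be made arbitrarily small (Lemma~\ref{band}). Hence the approximants that make $\{A_n\}_n$ a GLT sequence serve, unchanged, for $\{P_n\}_n$. The block sizes do not enter the estimate, and no symbol has to be computed.

The ingredients are classical, and our contribution is only to notice that they suffice. The description of the approximation of sequences by a pseudometric comes from \cite{top}; see also \cite{Barbarino}. Lemma~\ref{band} is a weak form of the known fact that trigonometric polynomials suffice in the definition of GLT sequences; see \cite[Chapter~8]{book} for the scalar case. We prove it in full, including the well-known trace norm bound for Toeplitz matrices on which it rests; see \cite{ST}. Cutting a banded matrix into diagonal blocks at the price of a small rank is a standard device in the theory of locally Toeplitz sequences \cite{normal,book,Tilli}.

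In Section~\ref{sec:overview}, we recall the definitions. In Section~\ref{sec:band}, we approximate GLT sequences by banded sequences. In Section~\ref{sec:main}, we prove the theorem and show that a fixed $\nu$ cannot be replaced by $\nu_n=o(d_n)$, a possibility raised in \cite[Section~7]{GS}. In Section~\ref{sec:GLH}, we deduce the extended Fasino--Tilli theorem of \cite{GS}. Section~\ref{sec:conc} contains closing comments.

\section{Overview of GLT sequences}\label{sec:overview}

We regard a matrix $X$ of size $ds\times dt$ as a $d\times d$ array of \emph{entries} $X_{uv}\in\mathbb C^{s\times t}$. We write $\|X\|$ for the spectral norm, $\|X\|_1$ for the trace norm (the sum of the singular values), $\otimes$ for the Kronecker product, and $\mu$ for the Lebesgue measure on $\mathbb R$.

\bigskip

\noindent\textbf{Toeplitz and diagonal sampling matrices.}
For an integrable function $f:[-\pi,\pi]\to\mathbb C^{s\times t}$ and a function $a:[0,1]\to\mathbb C$, let
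\[ T_d(f)=[f_{u-v}]_{u,v=1}^d,\qquad f_k=\frac1{2\pi}\int_{-\pi}^\pi f(\theta){\rm e}^{-{\rm i}k\theta}{\rm d}\theta,\qquad D_d(aI_s)=\mathop{\rm diag}_{u=1,\ldots,d}a\Bigl(\frac ud\Bigr)I_s. \]

\noindent\textbf{Approximating classes of sequences.}
To a sequence $\{X_n\}_n$ we attach the number
\begin{equation}\label{rho}
\rho\{X_n\}=\limsup_{n\to\infty}\,\inf\biggl\{\frac{\rank(R)}{d_n}+\|N\|:\ X_n=R+N\biggr\}.
\end{equation}
Since rank and norm are subadditive, $\rho$ satisfies the triangle inequality $\rho\{X_n\pm Y_n\}\le\rho\{X_n\}+\rho\{Y_n\}$.

The sequences $\{X_{n,m}\}_n$, $m\in\mathbb N$, form an approximating class of sequences (a.c.s.)\ for $\{A_n\}_n$ if there are numbers $c(m),\omega(m)\to0$ such that, for each $m$ and all sufficiently large $n$, the matrix $A_n-X_{n,m}$ is the sum of a matrix of rank at most $c(m)d_n\min(s,t)$ and a matrix of norm at most $\omega(m)$. This is the same as
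\[ \lim_{m\to\infty}\rho\{A_n-X_{n,m}\}=0. \]
Indeed, an a.c.s.\ satisfies $\rho\{A_n-X_{n,m}\}\le c(m)\min(s,t)+\omega(m)$, and for the converse one takes $c(m)=\omega(m)=\rho\{A_n-X_{n,m}\}+1/m$.

\bigskip

\noindent\textbf{GLT sequences.}
We use \cite[Definition~2.3]{GS}, with the a.c.s.\ condition written in terms of $\rho$.

\begin{definition}[\textbf{GLT sequence}]\label{GLT}
Let $\kappa:[0,1]\times[-\pi,\pi]\to\mathbb C^{s\times t}$ be measurable. The relation $\{A_n\}_n\sim_{\rm GLT}\kappa$ means that, for each $m\in\mathbb N$, there are finitely many a.e.\ continuous functions $a_{i,m}:[0,1]\to\mathbb C$ and integrable functions $f_{i,m}:[-\pi,\pi]\to\mathbb C^{s\times t}$ such that, as $m\to\infty$,
\begin{enumerate}[nolistsep,label=(\roman*)]
\item $\sum_ia_{i,m}(x)f_{i,m}(\theta)\to\kappa(x,\theta)$ a.e.;
\item $\rho\{A_n-X_{n,m}\}\to0$, where $X_{n,m}=\sum_iD_{d_n}(a_{i,m}I_s)T_{d_n}(f_{i,m})$.
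\end{enumerate}
\end{definition}

\noindent\textbf{Zero-distributed sequences.}
This notion is needed only after the main proof, in Remark~\ref{sharp} and Section~\ref{sec:GLH}. A sequence is zero-distributed, written $\{Z_n\}_n\sim_\sigma0$, if for every $\epsilon>0$ only $o(d_n)$ singular values of $Z_n$ exceed $\epsilon$. This is the usual condition that the mean of $F$ over the singular values tends to $F(0)$ for every continuous compactly supported $F$. By the Eckart--Young theorem, a matrix has at most $k$ singular values greater than $\epsilon$ if and only if it can be written as $R+N$ with $\rank(R)\le k$ and $\|N\|\le\epsilon$. Consequently,
\begin{equation}\label{zero}
\{Z_n\}_n\sim_\sigma0\quad\iff\quad\rho\{Z_n\}=0.
\end{equation}

\section{Banded approximation of GLT sequences}\label{sec:band}

We call $\{B_n\}_n$ \emph{banded} if there is an integer $r$, independent of $n$, such that $(B_n)_{uv}=O$ whenever $|u-v|>r$.

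\begin{lemma}\label{band}
If $\{A_n\}_n$ is a GLT sequence, then there are banded sequences $\{B_n\}_n$ with $\rho\{A_n-B_n\}$ arbitrarily small.
\end{lemma}

\begin{proof}
A finite sum of banded sequences is banded. By Definition~\ref{GLT}(ii) and the triangle inequality, it is therefore enough to consider $A_n=D_{d_n}(aI_s)T_{d_n}(f)$, with $a$ continuous a.e.\ and $f$ integrable. Fix $\epsilon>0$.

We first set aside the large samples of $a$. The measurable function $b(x)=\sup_{d\ge1}|a(\lceil dx\rceil/d)|$ on $(0,1]$ is finite at every continuity point of $a$, so $\mu\{b>M\}\le\epsilon$ for some $M>0$. If $|a(u/d)|>M$, then $b>M$ on the interval $(\frac{u-1}d,\frac ud]$. This can happen for at most $\epsilon d$ indices $u$, and hence
\[ D_{d_n}(aI_s)=D_n'+D_n'',\qquad\|D_n'\|\le M,\qquad\rank(D_n'')\le s\epsilon d_n. \]

Since trigonometric polynomials are dense in $L^1$, we can write $f=h+g$, where $h$ is a matrix-valued trigonometric polynomial and $\frac1{2\pi}\int_{-\pi}^\pi\|g(\theta)\|_1{\rm d}\theta\le\epsilon^2/M$. Let $\ww_\theta$ be the column vector $[{\rm e}^{-{\rm i}u\theta}]_{u=1}^{d_n}$. The only nonzero singular value of $\ww_\theta\ww_\theta^*$ is $d_n$, so
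\[ \|D_n'T_{d_n}(g)\|_1\le M\|T_{d_n}(g)\|_1=M\biggl\|\frac1{2\pi}\int_{-\pi}^\pi\ww_\theta\ww_\theta^*\otimes g(\theta)\,{\rm d}\theta\biggr\|_1\le\frac{Md_n}{2\pi}\int_{-\pi}^\pi\|g(\theta)\|_1{\rm d}\theta\le\epsilon^2d_n. \]
Thus at most $\epsilon d_n$ singular values of $D_n'T_{d_n}(g)$ exceed $\epsilon$, and splitting the singular value decomposition at $\epsilon$ gives $\rho\{D_n'T_{d_n}(g)\}\le2\epsilon$. The matrices $B_n=D_{d_n}(aI_s)T_{d_n}(h)$ form a banded sequence, and
\[ \rho\{A_n-B_n\}\le\rho\{D_n'T_{d_n}(g)\}+\rho\{D_n''T_{d_n}(g)\}\le(2+s)\epsilon.\qedhere \]
\end{proof}

\section{Block Jacobi and block Gauss--Seidel preconditioners}\label{sec:main}

A partition of $d_n$ is a list $(n_1,\ldots,n_\nu)$ of positive integers with sum $d_n$. It divides $1,\ldots,d_n$ into $\nu$ \emph{groups} of consecutive indices, the $p$th of which has $n_p$ elements.

\begin{definition}[\textbf{block Jacobi and block Gauss--Seidel preconditioners}]
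Given a partition of $d_n$, the block $A_n^{(pq)}$ is the submatrix formed by the entries $(A_n)_{uv}$ with $u$ in the $p$th group and $v$ in the $q$th group. Replacing by zero all blocks with $p\ne q$ yields the block Jacobi preconditioner $P_n^J$. Replacing by zero all blocks with $p<q$ yields the block Gauss--Seidel preconditioner $P_n^{GS}$.
\end{definition}

The next theorem contains Theorems~4.1 and~4.2 of \cite{GS}.

\begin{theorem}\label{main}
Fix integers $\nu,s,t\ge1$. Let $\{A_n\}_n\sim_{\rm GLT}\kappa$, with $A_n$ of size $d_ns\times d_nt$ and $d_n\to\infty$. For each $n$, choose any partition of $d_n$ into $\nu$ parts, and form $P_n$ from $A_n$ by replacing with zero any collection of blocks $A_n^{(pq)}$ with $p\ne q$. Then
\[ \rho\{A_n-P_n\}=0,\qquad\{P_n\}_n\sim_{\rm GLT}\kappa. \]
In particular, $\{P_n^J\}_n\sim_{\rm GLT}\kappa$ and $\{P_n^{GS}\}_n\sim_{\rm GLT}\kappa$.
\end{theorem}

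\begin{proof}
Let $\Phi_n$ be the linear map that keeps the blocks in the deleted positions and sets all other blocks to zero, so that $A_n-P_n=\Phi_n(A_n)$. There are $\nu^2$ blocks, and the rank and norm of a block do not exceed those of the whole matrix. Hence $\Phi_n$ increases rank and norm by a factor of at most $\nu^2$.

Let $\{B_n\}_n$ be banded, with $(B_n)_{uv}=O$ for $|u-v|>r$. If the entry $(u,v)$ of $\Phi_n(B_n)$ is nonzero, then $u$ and $v$ lie in different groups and $|u-v|\le r$, so $u$ is among the first $r$ or the last $r$ indices of its group. Thus $\rank(\Phi_n(B_n))\le2\nu rs$ for all $n$, which gives $\rho\{\Phi_n(B_n)\}=0$. It follows that
\[ \rho\{A_n-P_n\}\le\rho\{\Phi_n(B_n)\}+\rho\{\Phi_n(A_n-B_n)\}\le\nu^2\rho\{A_n-B_n\}, \]
and Lemma~\ref{band} yields $\rho\{A_n-P_n\}=0$.

Take now the functions $a_{i,m},f_{i,m}$ and the matrices $X_{n,m}$ that Definition~\ref{GLT} provides for $\{A_n\}_n$. By the triangle inequality, $\rho\{P_n-X_{n,m}\}\le\rho\{A_n-X_{n,m}\}\to0$. The same functions therefore show that $\{P_n\}_n\sim_{\rm GLT}\kappa$.
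\end{proof}

\begin{remark}[\textbf{a growing number of blocks}]\label{sharp}
Let $\nu_n\le d_n$ be any positive integers with $\nu_n\to\infty$. We show that Theorem~\ref{main} with $\nu_n$ in place of $\nu$ is false for both preconditioners, already for $s=t=1$. The example is a block analogue of the all-ones perturbation used in \cite[Remark~4.6]{KRS}.

Put $m_n=\lceil d_n/\nu_n\rceil$ and choose a partition of $d_n$ into $\nu_n$ parts $n_p\le m_n$. Stack the $n_p\times m_n$ matrices $[\,I_{n_p}\ \ O\,]$ into a $d_n\times m_n$ matrix $V_n$, and let $A_n=V_nV_n^*$. Since $\rank(A_n)\le m_n=o(d_n)$, we have $\rho\{A_n\}=0$. Hence $\{A_n\}_n\sim_{\rm GLT}0$, by taking all functions in Definition~\ref{GLT} equal to zero. On the other hand,
\[ P_n^J=I_{d_n}=P_n^{GS}+(P_n^{GS})^*-A_n, \]
so $\rho\{P_n^J\}=1$ and $\rho\{P_n^{GS}\}\ge1/2$. By \eqref{zero}, neither sequence of preconditioners is zero-distributed. Every GLT sequence with symbol $0$ is zero-distributed \cite[Chapter~8]{book}, so neither is a GLT sequence with symbol $0$.
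\end{remark}

\section{GLH sequences and the Fasino--Tilli theorem}\label{sec:GLH}

The following notion was introduced in \cite[Definition~5.1]{GS}.

\begin{definition}[\textbf{GLH sequence}]
Let $\{A_n\}_n$ be a GLT sequence with $A_n$ of size $2ns\times2nt$, and consider the partition $(n,n)$. Let
\[ H_n=[(A_n)_{n+u,\,n+1-v}]_{u,v=1}^n \]
be the block $A_n^{(21)}$ with its columns of entries in reverse order. Then $\{H_n\}_n$ is called a generalized locally Hankel (GLH) sequence.
\end{definition}

For $A_n=T_{2n}(f)$ with $f$ integrable, $H_n$ is the Hankel matrix $[f_{u+v-1}]_{u,v=1}^n$. In this case the next result is due to Fasino and Tilli \cite{FT}. The general case is \cite[Theorem~5.2]{GS}.

\begin{theorem}[\textbf{extended Fasino--Tilli theorem}]
Every GLH sequence is zero-distributed and is a GLT sequence with zero symbol.
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives $\rho\{A_n-P_n^J\}=0$. We obtain $H_n$ from $A_n-P_n^J$ by taking a submatrix and permuting its columns, and these linear operations increase neither rank nor norm. Hence $\rho\{H_n\}\le2\rho\{A_n-P_n^J\}=0$, where the factor $2$ comes from normalizing ranks by $n$ instead of $2n$. The two assertions follow from \eqref{zero} and from Definition~\ref{GLT} with all functions equal to zero.
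\end{proof}

\section{Conclusions and perspectives}\label{sec:conc}

When the number of blocks is fixed, deleting off-diagonal blocks is a continuous operation with respect to $\rho$, and it changes a banded sequence only by matrices of bounded rank. Since GLT sequences are limits of banded sequences, this accounts for the theorem of Garoni and Serra-Capizzano. We close with two comments.
\begin{itemize}[nolistsep,leftmargin=*]
\item Toeplitz structure was used only in Lemma~\ref{band}. For fixed $\nu$, the relation $\rho\{A_n-P_n\}=0$ therefore holds for every a.c.s.\ limit of banded sequences, whether or not it has a symbol.
\item By Remark~\ref{sharp}, an extension to $\nu_n\to\infty$ needs a hypothesis on the matrices or on the block sizes, and not merely on the growth of $\nu_n$. The matrices of that example are unbounded in norm, which suggests looking at hypotheses that control the large singular values of $A_n$.
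\end{itemize}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Barbarino}
G.~Barbarino. \emph{Equivalence between GLT sequences and measurable functions.} Linear Algebra Appl. 529 (2017) 397--412.

\bibitem{normal}
G.~Barbarino, C.~Garoni. \emph{Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices.} arXiv:1805.08708.

\bibitem{rect}
G.~Barbarino, C.~Garoni, M.~Mazza, S.~Serra-Capizzano. \emph{Rectangular GLT sequences.} Electron. Trans. Numer. Anal. 55 (2022) 585--617.

\bibitem{block}
G.~Barbarino, C.~Garoni, S.~Serra-Capizzano. \emph{Block generalized locally Toeplitz sequences: theory and applications in the unidimensional case.} Electron. Trans. Numer. Anal. 53 (2020) 28--112.

\bibitem{FT}
D.~Fasino, P.~Tilli. \emph{Spectral clustering properties of block multilevel Hankel matrices.} Linear Algebra Appl. 306 (2000) 155--163.

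\bibitem{top}
C.~Garoni. \emph{Topological foundations of an asymptotic approximation theory for sequences of matrices with increasing size.} Linear Algebra Appl. 513 (2017) 324--341.

\bibitem{GRS}
C.~Garoni, A.~Rifqui, S.~Serra-Capizzano. \emph{Analysis of block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations.} arXiv:2608.15183.

\bibitem{book}
C.~Garoni, S.~Serra-Capizzano. \emph{Generalized Locally Toeplitz Sequences: Theory and Applications. Volume~I.} Springer, Cham (2017).

\bibitem{GS}
C.~Garoni, S.~Serra-Capizzano. \emph{Block Jacobi/Gauss--Seidel preconditioning for GLT sequences, and GLH sequences.} arXiv:2606.01888.

\bibitem{KRS}
V.~B.~Kiran Kumar, R.~Rajan, N.~S.~Sarath Kumar. \emph{Banach spaces of GLT sequences and function spaces.} arXiv:2112.15054.

\bibitem{RRS1}
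A.~Rifqui, A.~Ratnani, S.~Serra-Capizzano. \emph{Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools. Part~I: analysis of the preconditioners and numerical validation.} arXiv:2602.04603.

\bibitem{RRS2}
A.~Rifqui, A.~Ratnani, S.~Serra-Capizzano. \emph{Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools. Part~II: analysis of the preconditioned matrix-sequences and numerical validation.} arXiv:2612.31702.

\bibitem{ST}
S.~Serra-Capizzano, P.~Tilli. \emph{On unitarily invariant norms of matrix-valued linear positive operators.} J. Inequal. Appl. 7 (2002) 309--330.

\bibitem{Tilli}
P.~Tilli. \emph{Locally Toeplitz sequences: spectral properties and applications.} Linear Algebra Appl. 278 (1998) 91--120.

\end{thebibliography}

\end{document}
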